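# Approximate Matrix Multiplication at All Lags over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches for approximate matrix multiplication (AMM) over sliding windows pair columns that arrive at the same moment. When one stream responds to the other after an unknown delay, the relevant products are the lagged ones, $\sum_t \mathbf x_{t+\tau}\mathbf y_t^T$. We determine, up to logarithmic factors, the memory needed to approximate them for all $|\tau|<L$, with the usual correlation error $\varepsilon$, over a window of $N$ columns of total dimension $m$. For randomized algorithms it is
$$\tilde\Theta\big(m\cdot\min\{N,\ \sqrt L/\varepsilon,\ 1/\varepsilon^2\}\big).$$
For deterministic algorithms the term $L\cdot\min\{m,1/\varepsilon^2\}$ must be added. The cost therefore grows as the square root of the number of lags and, with randomization, stops growing at $L=1/\varepsilon^2$. Every lag in the window can be served in space and update time polylogarithmic in $N$.

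**KEYWORDS:** Sliding window, Approximate matrix multiplication, Lag correlation, Space lower bounds

## 1 INTRODUCTION

The product $\mathbf X\mathbf Y^T$ of two data matrices records how the features of one stream co-occur with those of another. Yao et al. [1] introduced the problem of approximating it over the last $N$ columns, motivated in part by the correlation between searches and advertisement clicks. They asked how much space the problem requires. Later work settled this up to logarithmic factors [2, 3].

These results assume that the streams are aligned. A click follows a search, however, and the delay is often the quantity one wants to learn. If $\mathbf Y$ is white noise and $\mathbf X$ is the same noise one step later, the aligned product shows almost no relation between them. The relation appears only in the cross-covariance function, which has one matrix product for each lag.

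Existing methods handle many lags poorly. Running an optimal aligned sketch for each of $L$ lags multiplies the space by $L$. Sampling time positions needs about $\sqrt L$ columns before every lag is even represented by one pair. For $L=N$, both costs are polynomial in the window size.

We give matching upper and lower bounds for this problem. Write $m=m_x+m_y$ and $\ell=\min\{\sqrt L/\varepsilon,\,1/\varepsilon^2\}$. Our contributions are the following.

- We give a deterministic algorithm, DI-SR, with space $\tilde O(m\ell+L\min\{m,\varepsilon^{-2}\})$. For $L\le\varepsilon^{-2}$, it serves $L$ lags at $\sqrt L$ times the cost of one.
- We give a randomized algorithm, EH-RP, which serves all lags with space and update time $\tilde O(m/\varepsilon^2)$. It uses a new linear sketch with $O(\log^2N)$ measurements that is unbiased at every lag.
- We prove that these algorithms, together with storing the window, are optimal up to logarithmic factors for all $m,N,L$ and all $\varepsilon\le2^{-7}$. Randomization helps only when $L$ exceeds both $m$ and $\varepsilon^{-2}$.

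| Method | Type | Space, up to logarithms |
|---|---|---|
| One sketch of [2, 3] per lag | deterministic | $mL/\varepsilon$ |
| Offset sampling as in [12, 14], equal column norms | randomized | $m\sqrt L/\varepsilon^2$ |
| **This paper (tight)** | deterministic | $m\ell+L\min\{m,\varepsilon^{-2}\}$ |
| **This paper (tight)** | randomized | $m\ell$ |

*Table 1: Space for $N\ge\ell$. The first two rows are direct adaptations of earlier methods.*

**Paper Organization.** Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the two algorithms, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendix.

## 2 RELATED WORKS

### 2.1 Approximate Matrix Multiplication

Column sampling reaches error $\varepsilon$ with $O(\varepsilon^{-2})$ columns [7], and Co-occurring Directions (COD) needs only $O(\varepsilon^{-1})$ [6]. Yao et al. [1] combined COD with exponential histograms [8] and dyadic intervals [9]. Following the covariance sketch of Yin et al. [4], the algorithms DS-COD [2] and SO-COD [3] reduced the space to $\tilde O(m/\varepsilon)$, which is optimal. AeroSketch [5] reduced the update time. All of these treat the case $L=1$.

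### 2.2 Lags and Shifts in Streams

StatStream [10] and BRAID [11] monitor lagged correlations of scalar streams. Their accuracy relies on the signals being dominated by low frequencies. Our guarantees hold for every input.

Crouch and McGregor [12] combined Fourier transforms with $\ell_2$-sampling to measure periodicity, and gave $\tilde O(\varepsilon^{-2}\sqrt N)$-size sketches for cyclic shifts. Later sketches and streaming algorithms for shifted Hamming distances also have square-root size [13, 14, 15]. They provide relative error for a distance, which is a different guarantee from the correlation error studied here.

We borrow several ideas. DI-SR combines singular value sampling [18] with bit-by-bit rounding from discrepancy theory [17]. EH-RP uses frequency sampling [12], pairwise independent subset sums [21] and bit tests [22]. Its telescoping sums follow recursive sketching [19] and multilevel Monte Carlo [20].

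## 3 PRELIMINARIES

### 3.1 Notations

We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius, nuclear and Schatten $p$-norms. A data matrix is a sequence of columns, extended by zero. For an interval $I$, the matrix $\mathbf X_I$ keeps the columns in $I$ and sets the others to zero.

The streams have columns $\mathbf x_t\in\mathbb R^{m_x}$ and $\mathbf y_t\in\mathbb R^{m_y}$ with squared norms in $\{0\}\cup[1,R]$. Let $\Lambda=\log(mNR/\varepsilon)$. A tilde hides powers of $\Lambda$. Input entries and words have $O(\Lambda)$ bits. We analyze the algorithms in exact arithmetic and treat word size in Appendix G.

### 3.2 Problem Setup

The product at lag $\tau$ is
$$\mathbf C_\tau(\mathbf X,\mathbf Y)=\sum_t\mathbf x_{t+\tau}\mathbf y_t^T .$$
It satisfies $\|\mathbf C_\tau\|_2\le\|\mathbf X\|_2\|\mathbf Y\|_2$ and $\|\mathbf C_\tau\|_*\le\|\mathbf X\|_F\|\mathbf Y\|_F$. Let $T$ be the current time, $W$ the last $N$ times, and $\Phi=\|\mathbf X_W\|_F\|\mathbf Y_W\|_F$.

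**Definition 3.1.** Let $1\le L\le N$. An algorithm maintains an *$(\varepsilon,L)$-lag sketch* if at any time it can output, for every $|\tau|<L$, a pair $(\mathbf A_\tau,\mathbf B_\tau)$ with
$$\|\mathbf C_\tau(\mathbf X_W,\mathbf Y_W)-\mathbf A_\tau\mathbf B_\tau^T\|_2\le\varepsilon\Phi .$$
A randomized algorithm must succeed for all these lags together with probability at least $9/10$, for each fixed stream and time.

For $L=1$ this is the problem of [1]. It suffices to produce a complex estimate, in factored form, with error $O(\varepsilon\Phi)$. Taking its real part and truncating to rank $\lceil1/\varepsilon\rceil$ keeps the error $O(\varepsilon\Phi)$, because $\|\mathbf C_\tau\|_*\le\Phi$. Rescaling $\varepsilon$ then gives outputs with $O(1/\varepsilon)$ columns.

We start a new instance of each algorithm every $N$ steps and retire it after $2N$ steps. We may therefore assume that all times lie in $[0,2N)$.

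### 3.3 Basic Tools

Suppose $\mathbf X$ and $\mathbf Y$ are supported in a common interval of length $n$, and let $M\ge2n$. Put $\omega=e^{2\pi\sqrt{-1}/M}$ and $\hat{\mathbf x}(f)=\sum_t\omega^{-ft}\mathbf x_t$. For $|\tau|<n$,
$$\mathbf C_\tau(\mathbf X,\mathbf Y)=\frac1M\sum_{f\in\mathbb Z_M}\omega^{f\tau}\hat{\mathbf x}(f)\hat{\mathbf y}(f)^*,\qquad \frac1M\sum_f\|\hat{\mathbf x}(f)\|^2=\|\mathbf X\|_F^2. \tag{1}$$

For any family of disjoint intervals in $[0,T]$, with $0/0=0$,
$$\sum_I\frac{\|\mathbf Y_I\|_F^2}{\|\mathbf Y_{[\min I,T]}\|_F^2}\le\lambda:=1+\ln(2NR). \tag{2}$$
Indeed, the last nonzero term is at most 1. Each earlier nonzero term is at most the logarithm of the ratio of its denominator to the next one.

**Lemma 1 (Ball, Carlen and Lieb [16]).** *For $p\ge2$ and matrices $\mathbf S,\mathbf D$ of the same shape,*
$$\tfrac12\big(\|\mathbf S+\mathbf D\|_{S_p}^2+\|\mathbf S-\mathbf D\|_{S_p}^2\big)\le\|\mathbf S\|_{S_p}^2+(p-1)\|\mathbf D\|_{S_p}^2 .$$

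## 4 LAGGED MATRIX MULTIPLICATION OVER SLIDING WINDOWS

### 4.1 The DI-SR Algorithm

We first present Dyadic Interval Spectral Rounding (DI-SR). We round $L$ up to a power of two and treat $0\le\tau<L$. A second copy with the streams exchanged handles negative lags.

#### 4.1.1 Algorithm Description

**Main Idea.** By (1), the lagged products are described by one matrix per frequency. Shrinking all singular values by $\delta$, as COD does, can cause error of order $L\delta$, since errors from different frequencies may align. We instead move the singular values of some frequencies up and those of others down. Suitable choices reduce the error to $\tilde O(\sqrt L\,\delta)$.

Fix $M=4L$. A *spectrum* is a tuple $P=(\mathbf P_f)_{f\in\mathbb Z_M}$ of matrices stored in factored form. Define
$$P(\tau)=\sum_f\omega^{f\tau}\mathbf P_f,\qquad \operatorname{size}(P)=\sum_f\operatorname{rank}\mathbf P_f,\qquad \operatorname{mass}(P)=\sum_f\|\mathbf P_f\|_* .$$

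> **Algorithm 1: Round$(P,\theta)$**
>
> 1. If $P=0$, return it. Otherwise compute the SVDs $\mathbf P_f=\sum_i\sigma_{f,i}\mathbf u_{f,i}\mathbf v_{f,i}^*$.
> 2. Set $\mu=\operatorname{mass}(P)$, $p=\lceil\ln(Lm)\rceil+1$ and $\delta=\max\{\theta/(14\sqrt{pL}),\ \theta^2/(196p\mu)\}$.
> 3. Choose $\eta=\delta2^{-K}$, $K\ge1$, with $\eta\operatorname{size}(P)\le\theta/2$. Round every $\sigma_{f,i}$ down to a multiple of $\eta$.
> 4. While $\eta<\delta$:
>    - Let $O_f=\{i:\sigma_{f,i}/\eta\text{ is odd}\}$ and $\mathbf E_f=\eta\sum_{i\in O_f}\mathbf u_{f,i}\mathbf v_{f,i}^*$.
>    - Let $\mathbf D_f$ be block diagonal with blocks $\omega^{f\tau}\mathbf E_f$, $0\le\tau<L$.
>    - Choose signs $\xi_f$ one at a time, each minimizing the $S_p$-norm of the partial sum of the $\xi_f\mathbf D_f$.
>    - If $\sum_f\xi_f|O_f|>0$, negate all signs.
>    - Add $\xi_f\eta$ to $\sigma_{f,i}$ for all $f$ and $i\in O_f$. Double $\eta$.
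> 5. Return the resulting spectrum.

**Lemma 2.** *If $\operatorname{mass}(P)\le\mu$, then $P'=\mathrm{Round}(P,\theta)$ has mass at most $\mu$, satisfies $\|P'(\tau)-P(\tau)\|_2\le\theta$ for $0\le\tau<L$, and has size $\tilde O(\min\{\sqrt L\mu/\theta,\ \mu^2/\theta^2\})$.*

**Update Algorithm.** Let $H=\lceil\log_22N\rceil+1$, $\varepsilon'=\varepsilon/H$ and $k=\min\{m,\lceil H^2\lambda/\varepsilon^2\rceil\}$. A *block* is a dyadic interval of length $L$. It is *closed* once the following block has fully arrived. For an interval $I$, let $I^+=I+\{0,\dots,L-1\}$ and
$$\mu_I=\|\mathbf X_{I^+}\|_F\|\mathbf Y_I\|_F,\qquad \Phi_I=\|\mathbf X_{[\min I,T]}\|_F\|\mathbf Y_{[\min I,T]}\|_F .$$
For a union of blocks, let $\nu_I=\sum_{B\subseteq I}\mu_B$. For a block $B$ followed by $B'$, let $\Psi_B=\Phi_{B'}$. These quantities refer to the original columns and are computed from prefix sums of squared norms. Intervals with $\mu_I=0$ contribute nothing and are ignored.

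The algorithm has four parts.

1. *Buffering.* The blocks that are not yet closed are stored as low-rank approximations $\tilde{\mathbf X},\tilde{\mathbf Y}$, together with the original column norms. When a dyadic interval $I$ with $|I|\le L$ ends, form the matrix with columns $\tilde{\mathbf y}_t/\|\mathbf Y_{[t,\max I]}\|_F$, $t\in I$. Project the columns of $\tilde{\mathbf Y}_I$ onto its top $k$ left singular vectors, and store a basis and coordinates. Do the same for $\tilde{\mathbf X}$. Shorter intervals are processed first.

   For $I$ inside a closed block, the *exact spectrum* of $I$ is the one given by (1) for $(\tilde{\mathbf X}_{I^+},\tilde{\mathbf Y}_I)$.

2. *Merging.* When $B$ closes, obtain $P_B$ by rounding its exact spectrum with $\theta=\varepsilon'\mu_B$. When both halves $I_1,I_2$ of a longer dyadic interval $I$ are closed, replace $P_{I_1},P_{I_2}$ by $P_I=\mathrm{Round}(P_{I_1}+P_{I_2},\varepsilon'\nu_I)$. A copy of every $P_B$ and $P_I$ is placed in an archive.

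3. *Splitting.* A closed block is *heavy* if $L\le\varepsilon^{-2}$ and $\mu_B>\varepsilon\sqrt L\,\Psi_B$. Keep $\tilde{\mathbf X}_{B^+}$, $\tilde{\mathbf Y}_B$ and the column norms while $B$ is heavy. As soon as it is not heavy, archive the exact spectra of all dyadic $I\subsetneq B$, one at a time, and drop this copy of the columns.

4. *Aging.* Let $\theta_I$ be the largest power of two not exceeding $\varepsilon'\Phi_I$. An archived spectrum is rounded with $\theta_I$ when it is archived, and again whenever $\theta_I$ increases. It is deleted when it becomes zero.

**Query Algorithm.** The closed part of $W$ consists of a proper suffix of one block and at most $2H$ dyadic unions of blocks. If that first block is not heavy, split its suffix into at most $H$ dyadic intervals. Add the archived spectra of all these intervals, evaluated at $\tau$. For every remaining $t\in W$, add $\tilde{\mathbf x}_{t+\tau}\tilde{\mathbf y}_t^T$ from the stored columns, treating future columns as zero.

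#### 4.1.2 Approximation Error Analysis

Buffering, merging and aging each contribute error $O(\varepsilon\Phi)$. Appendix B proves the following.

**Theorem 1.** *DI-SR is deterministic and has spectral error at most $10\varepsilon\Phi$ at every time and every lag $|\tau|<L$. It uses $\tilde O(m\ell+L\min\{m,\varepsilon^{-2}\})$ words. For $L\le\varepsilon^{-2}$, a variant with random signs has the same guarantees with probability $1-N^{-10}$, and amortized update time $\tilde O(m\ell)$.*

#### 4.1.3 Complexity Analysis

**Space Complexity.** The term $L\min\{m,\varepsilon^{-2}\}$ comes from the coordinates in the buffer. It is at most $m\ell$ when $L\le\max\{m,\varepsilon^{-2}\}$. Everything else takes $\tilde O(m\ell)$ words.

**Time Complexity.** The deterministic version spends time polynomial in $m,L,1/\varepsilon$ and $\Lambda$ per column. The randomized variant avoids evaluating Schatten norms.

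### 4.2 The EH-RP Algorithm

Exponential Histogram Riesz Products (EH-RP) removes the dependence on $L$.

#### 4.2.1 Algorithm Description

**Main Idea.** By (1), one random frequency gives an unbiased estimate for every lag. Its variance is large when a few frequencies carry much of the energy, and those frequencies are not known in advance. We examine random frequency sets of sizes $1,2,4,\dots$ and guess the strongest member of each. In a telescoping sum, a dominant frequency cancels between a set and the half containing it. A large term remains only when two strong frequencies collide, and pairwise independence controls such collisions.

Let $\mathbf X,\mathbf Y$ be supported on $[0,n)$, and let $M=2^J$ be the least power of two with $M\ge2n$. A *$j$-cube* is a tuple $Q=(b;a_1,\dots,a_j)\in\mathbb Z_M^{j+1}$. Its vertex $i\in\{0,1\}^j$ has frequency $f(i)=b+\sum_ri_ra_r$. Fixing one bit of $i$ gives a *facet*, which is a $(j-1)$-cube.

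For signs $\sigma\in\{\pm1\}^j$, put $\chi_\sigma(i)=\prod_r\sigma_r^{i_r}$. The corresponding *measurement* is
$$\mathbf X[Q,\sigma]=\sum_i\chi_\sigma(i)\,\hat{\mathbf x}(f(i))=\sum_t\mathbf x_t\,\omega^{-bt}\prod_{r=1}^j\big(1+\sigma_r\omega^{-a_rt}\big). \tag{3}$$
The coefficient of $\mathbf x_t$ is a Riesz-type product and takes $O(j)$ operations to compute.

The decoder uses two operations. Let $\mathbf Z$ stack $\mathbf X/\|\mathbf X\|_F$ on top of $\mathbf Y/\|\mathbf Y\|_F$. If either norm is zero, the decoder returns zero.

- $\mathrm{Lead}(Q)$ is a vertex of $Q$. For each $r$, measure $\mathbf Z$ on the facets $i_r=0$ and $i_r=1$ with independent random signs. Bit $r$ selects the facet whose measurement has the larger norm, with ties going to 0.
- With further independent signs $\sigma,\sigma'$, drawn once for $Q$, define
$$\mathrm{Est}_Q(i)=\chi_\sigma(i)\chi_{\sigma'}(i)\,\omega^{f(i)\tau}\,\mathbf X[Q,\sigma]\,\mathbf Y[Q,\sigma']^* .$$

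> **Algorithm 2: Riesz Product Sketch**
>
> 1. For $j=1,\dots,J$, draw an independent uniform $j$-cube $Q$. Let $Q^0,Q^1$ be its facets $i_j=0$ and $i_j=1$. Let $d$ be the last bit of $\mathrm{Lead}(Q)$, and set
> $$\Delta_j=2^{-j}\big[\mathrm{Est}_{Q^0}(\mathrm{Lead}(Q^0))+\mathrm{Est}_{Q^1}(\mathrm{Lead}(Q^1))-\mathrm{Est}_{Q^d}(\mathrm{Lead}(Q))\big].$$
> 2. For another uniform $J$-cube $Q$, set $\Delta_{J+1}=2^{-J}\mathrm{Est}_Q(\mathrm{Lead}(Q))$.
> 3. Return $\hat{\mathbf C}_\tau=\sum_{j=1}^{J+1}\Delta_j$.

All cubes and signs are drawn before the data arrive. The decoder needs only the two norms and $O(\log^2n)$ linear measurements of each stream, none of which depends on $\tau$.

**Lemma 3.** *For every $|\tau|<n$,*
$$\mathbb E\,\hat{\mathbf C}_\tau=\mathbf C_\tau(\mathbf X,\mathbf Y),\qquad \mathbb E\|\hat{\mathbf C}_\tau-\mathbf C_\tau(\mathbf X,\mathbf Y)\|_F^2=O(\log^2n)\,\|\mathbf X\|_F^2\|\mathbf Y\|_F^2 .$$

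**Update Algorithm.** Take $n=2N$ and $h^*=\lceil2\log_2(1/\varepsilon)\rceil$. For each $h=0,\dots,h^*$, keep a list of checkpoints $0=s_1<\dots<s_q=T+1$ for $\mathbf X$ such that
$$\|\mathbf X_{(s_a,s_{a+1})}\|_F^2\le2^{-h}\|\mathbf X_{[s_{a+1},T]}\|_F^2\quad\text{for all }a. \tag{4}$$
Append a checkpoint at each step. Delete interior checkpoints for as long as (4) permits. Keep separate lists for $\mathbf Y$.

*Group $h$* consists of $r_h=\lceil C\Lambda^32^{-h}\varepsilon^{-2}\rceil$ independent copies of Algorithm 2, where $C$ is a large constant. Maintain their measurements of each whole stream. At each checkpoint of lists $h$ and $h-1$, store the group-$h$ measurements and the squared norm of the preceding prefix. Finer lists thus carry fewer measurements per checkpoint.

**Query Algorithm.** Let $\mathbf X^{(h)}=\mathbf X_{[s,T]}$, where $s$ is the first checkpoint in list $h$ with $s\ge\min W$. Define $\mathbf Y^{(h)}$ in the same way, and let $\mathbf X^{(-1)}$ and $\mathbf Y^{(-1)}$ be zero. Estimate
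$$\mathbf C_\tau\big(\mathbf X^{(h)}-\mathbf X^{(h-1)},\mathbf Y^{(h)}\big)+\mathbf C_\tau\big(\mathbf X^{(h-1)},\mathbf Y^{(h)}-\mathbf Y^{(h-1)}\big) \tag{5}$$
by averaging over group $h$, and sum over $h$. The required measurements and squared norms are differences of stored values.

Run $\Theta(\Lambda)$ independent repetitions. Return the estimate whose median Frobenius distance to all the estimates is smallest.

#### 4.2.2 Approximation Error Analysis

**Theorem 2.** *At any fixed time, with probability $1-N^{-10}$, EH-RP has Frobenius error at most $9\varepsilon\Phi$ at every lag $|\tau|<N$. Its space and update time are $\tilde O(m/\varepsilon^2)$.*

#### 4.2.3 Complexity Analysis

List $h$ has $O(2^h\Lambda)$ checkpoints, each holding $\tilde O(2^{-h}\varepsilon^{-2})$ vectors. Each list therefore takes $\tilde O(m/\varepsilon^2)$ words. An update applies (3), copies the current measurements and scans the lists, within the same bound.

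**Remark 1.** EH-RP summarizes each stream separately, using shared randomness. For $s$ scalar streams, $\tilde O(s/\varepsilon^2)$ words therefore give the normalized cross-correlation of every pair at every lag within $\pm\varepsilon$. Here the tilde also hides $\log s$.

## 5 SPACE LOWER BOUNDS

Throughout this section, $N\ge4$, $R\ge4$ and $\varepsilon\le2^{-7}$.

**Theorem 3.** *Every randomized $(\varepsilon,L)$-lag sketch uses $\Omega(m\min\{N,\ell\})$ bits.*

**Theorem 4.** *Every deterministic $(\varepsilon,L)$-lag sketch uses $\Omega(L\min\{m,\varepsilon^{-2}\})$ bits.*

To match these bounds, store the window if $N\le\ell$. Otherwise use DI-SR, or use EH-RP when $L>\varepsilon^{-2}$ and randomness is allowed. This gives our main result.

**Theorem 5.** *For all $m_x,m_y\ge1$ and $1\le L\le N$, the space complexity of an $(\varepsilon,L)$-lag sketch is*
$$\tilde\Theta\Big(m\min\Big\{N,\frac{\sqrt L}{\varepsilon},\frac1{\varepsilon^2}\Big\}\Big)$$
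*for randomized algorithms, and*
$$\tilde\Theta\Big(m\min\Big\{N,\frac{\sqrt L}{\varepsilon},\frac1{\varepsilon^2}\Big\}+L\min\Big\{m,\frac1{\varepsilon^2}\Big\}\Big)$$
*for deterministic algorithms. The randomized bound is attained with amortized update time of the same order.*

## 6 CONCLUSION

We have determined, up to logarithmic factors, the randomized and deterministic space complexity of sliding-window AMM when the lag is chosen at query time. We have not optimized the logarithmic factors or evaluated the algorithms experimentally. It remains open whether optimal space can be combined with update time nearly linear in the number of nonzero entries of the arriving columns.

## REFERENCES

[1] Z. Yao, L. Li, M. Chen, X. Wei, C. Chen. Approximate matrix multiplication over sliding windows. KDD 2024.

[2] Z. Yao, M. Chen, C. Chen. Optimal approximate matrix multiplication over sliding windows. arXiv:2502.18830, 2025.

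[3] H. Xian, Q. Guo, J. Zhang, S. Wang. Optimal approximate matrix multiplication over sliding window. arXiv:2502.17940, 2025.

[4] H. Yin et al. Optimal matrix sketching over sliding windows. PVLDB 2024.

[5] H. Yin et al. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. arXiv:2601.02019, 2026.

[6] Y. Mroueh, E. Marcheret, V. Goel. Co-occurring directions sketching for approximate matrix multiply. AISTATS 2017.

[7] P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices I. SIAM J. Comput., 2006.

[8] M. Datar, A. Gionis, P. Indyk, R. Motwani. Maintaining stream statistics over sliding windows. SIAM J. Comput., 2002.

[9] A. Arasu, G. Manku. Approximate counts and quantiles over sliding windows. PODS 2004.

[10] Y. Zhu, D. Shasha. StatStream: Statistical monitoring of thousands of data streams in real time. VLDB 2002.

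[11] Y. Sakurai, S. Papadimitriou, C. Faloutsos. BRAID: Stream mining through group lag correlations. SIGMOD 2005.

[12] M. Crouch, A. McGregor. Periodicity and cyclic shifts via linear sketches. APPROX 2011.

[13] S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat, P. Uznański. Improved circular $k$-mismatch sketches. arXiv:2006.13673, 2020.

[14] T. Chan, S. Golan, T. Kociumaka, T. Kopelowitz, E. Porat. Approximating text-to-pattern Hamming distances. STOC 2020.

[15] P. Uznański. Small-space streaming Hamming approximation. arXiv:2611.24768, 2026.

[16] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[17] L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. European J. Combin., 1986.

[18] Z. Huang, X. Lin, W. Zhang, Y. Zhang. Efficient matrix sketching over distributed data. PODS 2017.

[19] V. Braverman, R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff. APPROX-RANDOM 2013.

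[20] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[21] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC 1989.

[22] A. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, M. Strauss. Near-optimal sparse Fourier representations via sampling. STOC 2002.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[24] N. Sauer. On the density of families of sets. J. Combin. Theory A, 1972.

## A PROOF OF LEMMA 2

The size bound increases with $\mu$, so assume $\mu=\operatorname{mass}(P)$. Step 3 does not increase the mass and causes error at most $\theta/2$.

Consider one iteration of step 4. It changes the odd multiples of $\eta$ by $\pm\eta$, so all coefficients become nonnegative multiples of $2\eta$. The global negation ensures that their sum does not increase.

Within one frequency the singular vectors are orthonormal. Hence $\|\mathbf D_f\|_2\le\eta$ and $\|\mathbf D_f\|_{S_p}\le(Lm)^{1/p}\eta\le e\eta$. The number $q$ of nonzero $\mathbf D_f$ is at most $\min\{4L,\mu/\eta\}$. By Lemma 1, each greedy choice increases the squared norm of the partial sum by at most $pe^2\eta^2$. Therefore
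$$\max_\tau\Big\|\sum_f\xi_f\omega^{f\tau}\mathbf E_f\Big\|_2\le\Big\|\sum_f\xi_f\mathbf D_f\Big\|_{S_p}\le e\eta\sqrt{pq}. \tag{6}$$
Negating all signs preserves this bound.

Summing (6) over $\eta=\delta/2,\delta/4,\dots$ gives at most $7\sqrt p\min\{\delta\sqrt L,\sqrt{\mu\delta}\}\le\theta/2$. At the end every nonzero coefficient is at least $\delta$, so the size is at most $\mu/\delta$. ∎

## B PROOF OF THEOREM 1

**Buffering error.** Projections never increase a column norm. By (2), the rescaled matrix formed for $I$ has squared Frobenius norm at most $\lambda$. Its residual after projection thus has squared spectral norm at most $\lambda/k$.

The set $I\cap W$ is a suffix of $I$, on which all scaling factors are at most $\|\mathbf Y_{I\cap W}\|_F$. The projection therefore changes $\tilde{\mathbf Y}_{I\cap W}$ by a matrix of squared spectral norm at most $(\lambda/k)\|\mathbf Y_{I\cap W}\|_F^2$.

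Squared spectral norms are subadditive under concatenation. Summing first over intervals of one length and then over the at most $H$ lengths gives
$$\|\mathbf Y_W-\tilde{\mathbf Y}_W\|_2\le H\sqrt{\lambda/k}\,\|\mathbf Y_W\|_F\le\varepsilon\|\mathbf Y_W\|_F$$
when $k<m$. When $k=m$, the projections change nothing. The same holds for $\mathbf X$, so every lagged product changes by at most $2\varepsilon\Phi$.

**Merging and aging errors.** Let $G_I(\tau)=\sum_{t\in I}\tilde{\mathbf x}_{t+\tau}\tilde{\mathbf y}_t^T$. This is additive in $I$, and $G_W(\tau)=\mathbf C_\tau(\tilde{\mathbf X}_W,\tilde{\mathbf Y}_W)$ for $\tau\ge0$.

The exact spectrum of $I$ represents $G_I$. By (1) and Cauchy–Schwarz, its mass is at most $\mu_I$. Induction with Lemma 2 shows that $P_I$ has mass at most $\nu_I$ and error at most $H\varepsilon'\nu_I=\varepsilon\nu_I$.

Each time belongs to at most two sets $B^+$. Cauchy–Schwarz then gives $\nu_I\le\sqrt2\mu_I$, and $\sum_B\mu_B\le\sqrt2\Phi$ over the closed blocks contained in $W$. Merging contributes at most $\sqrt2\varepsilon\Phi$.

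The aging thresholds of one spectrum are distinct powers of two. For $I\subseteq W$ they sum to at most $2\varepsilon'\Phi_I\le2\varepsilon'\Phi$, also if the spectrum has been deleted. A query uses at most $3H$ intervals, so aging contributes at most $6\varepsilon\Phi$. The total error is at most $10\varepsilon\Phi$.

**Space.** The buffer takes $\tilde O(m\min\{k,L\}+Lk)$ words, and $\min\{k,L\}=\tilde O(\ell)$. At most $H$ spectra await merging, each of size $\tilde O(\ell)$.

By Lemma 2, the archived spectrum of $I$ has size
$$\tilde O\Big(\min\Big\{\frac{\sqrt L\,\mu_I}{\varepsilon\Phi_I},\ \frac{\mu_I^2}{\varepsilon^2\Phi_I^2}\Big\}\Big).$$
Fix a dyadic length and sum over archived intervals of that length. Since $I^+\subseteq[\min I,T]$, inequality (2) gives $\sum_I\mu_I^2/\Phi_I^2\le\lambda$. The whole archive thus has size $\tilde O(\varepsilon^{-2})$. This suffices for $L>\varepsilon^{-2}$, when there are no heavy blocks.

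Now let $L\le\varepsilon^{-2}$. If the length is at least $L$, the sets $I^+$ form two families of disjoint intervals. Applying (2) to both streams and using Cauchy–Schwarz gives
$$\sum_I\mu_I/\Phi_I\le\sqrt2\lambda. \tag{7}$$
These lengths contribute size $\tilde O(\sqrt L/\varepsilon)$.

It remains to count heavy blocks and intervals shorter than a block. Put $z_B=\mu_B/(\varepsilon\Psi_B)$. A heavy block has $z_B>\sqrt L$ and stores $O(L)$ columns. Any other block has $z_B\le\sqrt L$. Its subintervals of one length satisfy $\sum_I\mu_I^2\le\mu_B^2$ and $\Phi_I\ge\Psi_B$, so they contribute $\tilde O(z_B^2)$. In both cases the block costs $\tilde O(\min\{L,\sqrt Lz_B\})$ vectors.

For blocks with $\Phi_B\le2\Psi_B$, these costs sum to $\tilde O(\sqrt L/\varepsilon)$ by (7). There are only $O(\Lambda)$ other blocks, because $\Phi_B$ is monotone in $B$ and lies in $\{0\}\cup[1,2NR]$. Each costs $\tilde O(L)$, and $L\le\sqrt L/\varepsilon$.

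Bookkeeping takes $O(1)$ words per stored term. The working memory also fits the bound. Exact spectra are held in buffer coordinates, using $O(Lk)$ words. Schatten norms are evaluated one diagonal block at a time within the span of the stored vectors.

**Random signs.** For $L\le\varepsilon^{-2}$, omit the buffer projections and choose the $\xi_f$ independently, keeping the global negation. For $q$ fixed $d_1\times d_2$ matrices of norm at most $\eta$, a randomly signed sum has norm at least $u$ with probability at most $(d_1+d_2)e^{-u^2/(2q\eta^2)}$ [23]. Taking $p$ to be a large multiple of $\Lambda$, the spectral bound $e\eta\sqrt{pq}$ in (6) holds in all iterations with probability $1-N^{-10}$.

A merge at $I$ involves at most $\min\{4|I|,\tilde O(\ell)\}$ terms, so its SVDs cost $\tilde O(m\ell|I|)$. Splitting a block by fast Fourier transforms costs $\tilde O(mL^2)$. Aging needs no new SVD. The amortized time is $\tilde O(m\ell+mL)=\tilde O(m\ell)$. ∎

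## C PROOF OF LEMMA 3

By scaling, assume $\|\mathbf X\|_F=\|\mathbf Y\|_F=1$. Put
$$\mathbf c(f)=\omega^{f\tau}\hat{\mathbf x}(f)\hat{\mathbf y}(f)^*,\qquad w(f)=\|\hat{\mathbf x}(f)\|^2+\|\hat{\mathbf y}(f)\|^2,\qquad w(Q)=\sum_iw(f(i)).$$
For uniform $f$ we have $\mathbb Ew(f)=2$, and always $w(f)\le2n\le M$.

In a uniform cube, the frequencies of two distinct vertices are independent and uniform. Indeed, their difference contains some $a_r$ with coefficient $\pm1$, and $b$ is independent of all the $a_r$. Also, each facet of a uniform cube is uniform.

The characters $\chi_\sigma(i)$ are orthonormal as functions of $\sigma$. Hence, for fixed $Q$ and $i$,
$$\mathbb E\,\mathrm{Est}_Q(i)=\mathbf c(f(i)),\qquad \mathbb E\|\mathrm{Est}_Q(i)\|_F^2=\sum_{i'}\|\hat{\mathbf x}(f(i'))\|^2\sum_{i'}\|\hat{\mathbf y}(f(i'))\|^2\le\frac{w(Q)^2}4. \tag{8}$$
The signs used by Est are independent of all leaders.

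**Expectation.** Let $\mathbf g_j=2^{-j}\,\mathbb E\,\mathbf c(f(\mathrm{Lead}(Q)))$ for a uniform $j$-cube $Q$. By (1), $\mathbf g_0=\mathbf C_\tau$. By (8), $\mathbb E\Delta_j=\mathbf g_{j-1}-\mathbf g_j$ for $j\le J$, and $\mathbb E\Delta_{J+1}=\mathbf g_J$. The sum telescopes to $\mathbf C_\tau$.

**Finding the leader.** Fix the cube $Q$ at level $j\le J$, and let $S=w(Q)$. If $S=0$ then $\Delta_j=0$, so assume $S>0$. Let $i^*$ be a vertex of largest weight $w^*$, and put $v=S-w^*$.

Consider one bit test. The facet containing $i^*$ measures a vector of norm $\sqrt{w^*}$ plus a remainder, and the other facet measures only a remainder. The expected squared norms of the two remainders sum to at most $v$. The bit agrees with $i^*$ if both remainders have norm below $\sqrt{w^*}/2$. By Markov's inequality, this fails with probability at most $4v/w^*$.

Let $\mathcal G$ be the event that $i^*$ is the leader both of $Q$ and of the half $Q^0$ or $Q^1$ that contains it. Fewer than $2j$ tests are involved, so
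$$\Pr[\text{not }\mathcal G]\le\min\{1,8jv/w^*\}\le16jv/S .$$
The last step is immediate if $w^*\ge S/2$. Otherwise its right side exceeds 1.

**Variance.** On $\mathcal G$, two terms of $\Delta_j$ cancel exactly. The remaining term comes from a half of weight at most $v$. Outside $\mathcal G$ there are three terms, each with second moment at most $S^2/4$. By (8),
$$4^j\,\mathbb E\big[\|\Delta_j\|_F^2\mid Q\big]\le\frac{v^2}4+\frac{16jv}S\cdot\frac{9S^2}4\le37j\,vS .$$
Moreover,
$$vS=S^2-w^*S\le\sum_{i\ne i'}w(f(i))\,w(f(i')).$$
By pairwise independence, the right side has expectation at most $4\cdot4^j$. Thus $\mathbb E\|\Delta_j\|_F^2\le148j$.

At the last level, $\mathbb Ew(f)^2\le2M$ gives $\mathbb Ew(Q)^2\le6M^2$. Hence $\mathbb E\|\Delta_{J+1}\|_F^2\le2$. The levels are independent, so their variances sum to $O(J^2)$. ∎

## D PROOF OF THEOREM 2

New arrivals only increase the right side of (4), so the invariant persists. If $s_a$ cannot be deleted, then
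$$\|\mathbf X_{[s_{a-1},T]}\|_F^2>(1+2^{-h})\|\mathbf X_{[s_{a+1},T]}\|_F^2 .$$
List $h$ therefore has $O(2^h\Lambda)$ checkpoints. Since $2^h\le2\varepsilon^{-2}$, the space and time bounds follow as in Section 4.2.3.

By (4), $\|\mathbf X_W-\mathbf X^{(h)}\|_F^2\le2^{-h}\|\mathbf X_W\|_F^2$. All the $\mathbf X^{(h)}$ are suffixes of $\mathbf X_W$, so
$$\|\mathbf X^{(h)}-\mathbf X^{(h-1)}\|_F^2\le2^{1-h}\|\mathbf X_W\|_F^2 .$$
The same bounds hold for $\mathbf Y$. The terms (5) sum to $\mathbf C_\tau(\mathbf X^{(h^*)},\mathbf Y^{(h^*)})$, which is within $2\varepsilon\Phi$ of the target in Frobenius norm.

The checkpoints do not depend on the random choices. By Lemma 3, group $h$ estimates (5) without bias and with variance $O(\Lambda^22^{-h}\Phi^2/r_h)$. The $O(\Lambda)$ groups are independent, so for large $C$ the total variance is at most $\varepsilon^2\Phi^2/10$. One repetition thus has error at most $3\varepsilon\Phi$ with probability at least $9/10$.

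By Chernoff and union bounds, with probability $1-N^{-10}$, more than half of the repetitions are this accurate at each lag. An accurate estimate then has median distance at most $6\varepsilon\Phi$, and so does the selected one. The selected estimate is therefore within $6\varepsilon\Phi$ of an accurate one, and its error is at most $9\varepsilon\Phi$. ∎

## E PROOF OF THEOREM 3

By symmetry assume $m_y\ge m_x$. We use one coordinate of $\mathbf x_t$ and entries in $\{0,\pm1\}$. Rescaling by a power of two puts the nonzero squared column norms in $[1,4]$ without changing the problem.

Let $n$ be the largest power of two with $n\le\min\{L,N/4,2^{-14}\varepsilon^{-2}\}$. Set
$$k=\Big\lfloor\min\Big\{\frac N{4n},\frac1{128\varepsilon\sqrt n}\Big\}\Big\rfloor\ge1,\qquad r=\Big\lfloor\frac N{4nk}\Big\rfloor\ge\frac N{8nk}.$$

Take a Golay pair $g,g'\in\{\pm1\}^n$, whose Fourier transforms satisfy $|\hat g|^2+|\hat g'|^2=2n$ everywhere. Such a pair is obtained from $g=g'=(1)$ by repeating the concatenation $(g,g')\mapsto([g,g'],[g,-g'])$. By Parseval's identity, the linear map
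$$\mathbf Z\mapsto\big(\mathbf C_\tau(g,\mathbf Z),\mathbf C_\tau(g',\mathbf Z)\big)_{|\tau|<n} \tag{9}$$
on $m_y\times n$ matrices multiplies Euclidean norms by $\sqrt{2n}$.

Draw independent uniform $\mathbf Z_1,\dots,\mathbf Z_k\in\{\pm1\}^{m_y\times n}$. A *unit* $(g,\mathbf Z)$ presents $g$ in the first stream and $\mathbf Z$ in the second, followed by $n$ zero columns. For each $j$, stream a segment of $r$ units $(g,\mathbf Z_j)$ and then a segment of $r$ units $(g',\mathbf Z_j)$. Pad with zeros to length $N$. Different units do not interact at lags $|\tau|<n$.

From the resulting state, feed zeros and query whenever the window starts at a segment boundary. A correct answer has error at most $\varepsilon N\sqrt{m_y}$. The three queries around the two segments of $\mathbf Z_j$ are all correct with probability at least $7/10$. In that case, taking differences and dividing by $r$ gives each vector in (9) within $16\varepsilon nk\sqrt{m_y}$.

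There are fewer than $4n$ such vectors. Least squares therefore recovers $\mathbf Z_j$ with squared Frobenius error at most
$$\frac{4n\,(16\varepsilon nk)^2m_y}{2n}=512\,\varepsilon^2k^2n^2m_y\le\frac{nm_y}{32}.$$
After taking signs, the expected fraction of wrong entries among all $knm_y$ is at most $3/10+1/32<1/3$.

The entries are independent of each other and of the algorithm's coins. By Fano's inequality, the state has at least $(1-h_2(1/3))\,knm_y$ bits, where $h_2$ is the binary entropy. Finally, $kn=\Omega(\min\{N,\sqrt n/\varepsilon\})=\Omega(\min\{N,\ell\})$. ∎

## F PROOF OF THEOREM 4

The case $L=1$ follows from Theorem 3. Otherwise keep the conventions of Appendix E, and set
$$n=\lfloor L/2\rfloor,\qquad k=\min\{m_y,\lfloor2^{-14}\varepsilon^{-2}\rfloor\},\qquad r=\lfloor N/(2n)\rfloor\ge N/(4n).$$
Suppose the algorithm has fewer than $2^{kn/4}$ states.

The stream has $r$ rounds and is padded with zeros to length $N$. In the first $n$ steps of a round, the second stream presents a matrix $\mathbf Z\in\{\pm1\}^{k\times n}$ while the first is zero. In the next $n$ steps, the first stream presents $\mathbf a\in\{\pm1\}^n$ while the second is zero. The round contributes $(\mathbf Z\mathbf a)^T$ at lag $n$.

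Fix the state at the start of a round. Some family $\mathcal Z$ of more than $2^{3kn/4}$ matrices leads to a single state after $n$ steps. More than half of the rows must take more than $2^{n/2}$ values over $\mathcal Z$.

The Sauer–Shelah lemma [24] says that a family of more than $\sum_{i\le d}\binom ni$ sign vectors realizes every sign pattern on some set of more than $d$ coordinates. Since $h_2(1/10)<1/2$, each of these rows does so on more than $n/10$ coordinates.

Define the spread of row $i$ by
$$s_i(\mathbf a)=\max_{\mathbf Z\in\mathcal Z}(\mathbf Z\mathbf a)_i-\min_{\mathbf Z\in\mathcal Z}(\mathbf Z\mathbf a)_i .$$
Let $\mathbf a$ be uniform. For one of the rows above, choose a value that agrees with $\mathbf a$ on the shattered coordinates and depends only on them. The other coordinates contribute zero in expectation, so the expected maximum is at least $n/10$. By symmetry, $\mathbb Es_i(\mathbf a)\ge n/5$.

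Hence some $\mathbf a$ has $\sum_is_i(\mathbf a)\ge kn/10$. Use this $\mathbf a$ in the round. The state at the end of the round is the same for all $\mathbf Z\in\mathcal Z$, and we repeat the construction from it.

After $r$ rounds, some row has total spread at least $rn/10\ge N/40$. Choose its maximizers in every round for one input, and its minimizers for another. The two inputs reach the same state, but their products at lag $n$ differ by at least $N/40$ in one entry. The common answer must be within $\varepsilon N\sqrt k\le N/128$ of both, which is a contradiction. ∎

## G WORD SIZE

The algorithms detect $\Phi=0$ by recording the time of the last nonzero column of each stream, and then return zero. Otherwise $\Phi\ge1$, so additive errors of $2^{-C\Lambda}$ are negligible for a large constant $C$.

In DI-SR, round each stored factor to $O(\Lambda)$ bits. This does not increase the number of stored terms. Only $2^{O(\Lambda)}$ roundings occur, so their total effect on errors, masses and column norms can be kept below $2^{-C\Lambda}$.

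In EH-RP, round the coefficients in (3) by a fixed rule. For fixed data, the distribution of $\mathrm{Lead}(Q)$ still depends only on $Q$. The telescoping in Appendix C therefore persists, up to negligible bias in Est. The analysis of the bit tests changes only by a constant factor unless $w^*\le2^{-C\Lambda}$, and in that case the whole term is negligible.

Thus both algorithms keep $O(\Lambda)$ bits per word between arrivals, and Theorem 5 holds in bits.
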